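# The Price of $W_Q=I$: Query Weight Elimination with All Skip Connections and Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Karbevski and Mijoski proved that every Query matrix of a transformer can be replaced by the identity, provided the model has no normalization and no skip connections around its MLPs. We remove both hypotheses and determine the cost. Let the model have $L$ layers, $h$ heads and width $d$. With both skip connections and no normalization, exact elimination is generically possible at the same width. It takes $d-d/h$ extra ordinary neurons per MLP, or about $d-d/\sqrt h$ linear ones when $h\ge4$ and the head dimension is even. Among sublayerwise reparametrizations, the first count is optimal and the second is optimal within one neuron. With LayerNorm and both skip connections, exact elimination is always possible at the same depth. For generic weights and $L\ge h$, the least width that allows it is exactly $h(d-1)$. If an arbitrarily small error is allowed, width $d+d/h$ and depth $5L$ suffice, whatever the accuracy and the sequence length.

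## 1 Introduction

Attention reads its input through linear projections, so a change of basis of the residual stream can absorb one of them. Karbevski and Mijoski [KM25] used this to set $W_Q=I$ in every layer of a transformer without changing its output. Their main theorem needs a model with no normalization and no MLP skip connections. When both skips are present, they can treat one layer, or layers with shared weights. Their experiments, however, use the full GPT architecture.

We ask: *how much larger must a transformer with $W_Q=I$ be in order to reproduce a standard one?* The two missing components turn out to have very different costs. An MLP skip costs fewer than $d$ neurons. Normalization multiplies the width by essentially $\min(L,h)$.

### 1.1 Contributions

**Theoretical results.** All results concern every layer at once, with both skip connections and no weight sharing.

- **Elimination at the same width (Theorems 4.1 and 4.2).** Without normalization, we give two constructions and lower bounds for them. The cheaper one rests on a result about real matrices: how far their rank can be lowered by changing their diagonal blocks (Proposition 7.1).
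- **Exact elimination through normalization (Theorem 4.3).** We remove all Query weights from a pre-LayerNorm or pre-RMSNorm model. A lower bound, valid against models of any depth and any MLP size, determines the optimal width at equal depth when $L\ge h$.
- **Approximate elimination with one spare head (Theorem 4.4).** The large increase in width disappears once any positive error is allowed.

**Scope and limitations.** These are results on expressivity, and we report no experiments. The constructions do not give a net saving of parameters. Section 5 lists what the lower bounds leave open.

**Organization.** Section 2 reviews earlier work, and Section 3 gives notation and two reparametrization lemmas. Section 4 states the theorems, which Table 1 summarizes. Sections 5 and 6 discuss them. The remaining proofs are in the Appendix.

| Result | Normalization | Skips | Layers reduced | Exact | Cost |
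|---|---|---|---|---|---|
| [KM25], "free lunch" | no | both | one | yes | none |
| [KM25], main theorem | no | attention only | all | yes | none |
| Theorem 4.1 | no | both | all | yes | $d-d/h$ neurons, or fewer linear ones |
| Theorem 4.3 | yes | both | all | yes | width at most $\min(h,L+1)\,d$ |
| Theorem 4.4 | yes | both | all | any accuracy | width $d+d/h$, depth $5L$ |

*Table 1: Architectural coverage and cost of Query weight elimination.*

## 2 Related Work

**Architectural simplification.** Graef [Gra24] removed weights from skipless transformers, and [KM25] restored the attention skip. The freedom to change basis inside each head appears in [KM25] and is used for lossless compression in [Zha25]. We use it to make the bases of consecutive layers agree on a large subspace. Our exact constructions with normalization combine orthogonal invariance, as in SliceGPT [ACN+24], with replication of coordinates, as in Net2Net [CGS16]. Using a large coordinate to make LayerNorm act linearly, or divide, is an idea of Akyürek et al. [ASA+23].

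**Skip absorption.** Mijoski and Karbevski [MK26] showed that a ReLU or GELU MLP generically needs exactly $d$ extra neurons to absorb its skip, using a count of Grillo and Montúfar [GM26]. Combined with [KM25], this eliminates Query weights in unnormalized models at a cost of $d$ neurons per layer, the best bound we know to follow directly from earlier work. We use their opposed pairs of neurons and their parity decomposition, and go below $d$.

**Identifiability.** Konda [Kon26] proved that generic LLaMA-style decoders are identifiable among models with the same residual width and depth. The expansion at large input norm that we use appears in that paper. Our lower bound applies it to a second model of arbitrary width, depth and head dimension. Separating units by their complex poles goes back to Fefferman [Fef94], and independence of the heads of one layer was proved by Tran et al. [Tra+25].

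**Rank reduction.** The dimension count behind $d-d/\sqrt h$ is Valiant's count for matrix rigidity [Val77]. Such counts need not be attained over $\mathbb R$, as Bernstein, Blekherman and Sinn showed for matrix completion [BBS20]. We obtain real solutions by passing from Chern to Pontryagin classes, a method from real enumerative geometry [FK15, FM16].

## 3 Preliminaries

### 3.1 Notation

States are row vectors. Throughout, $d=hd_k$ with $h,d_k\ge2$, and the MLP width is $m\ge d$. "Almost all" refers to Lebesgue measure. We write

$$\mathrm{MHA}(X)=\sum_{i=1}^h\operatorname{softmax}\Big(\frac{XW_Q^i(XW_K^i)^t}{\sqrt{d_k}}+M\Big)XW_V^iW_O^i,\qquad \mathrm{MLP}(z)=\varphi(zW_{up})W_{down}.$$

Here $W_Q=(W_Q^1|\cdots|W_Q^h)$, similarly for $W_K$ and $W_V$, and the $W_O^i$ are the row blocks of $W_O$. When layers matter, $W_Q^l$ is the matrix of layer $l$ and $W_Q^{l,i}$ is its $i$-th block. The mask $M$ is causal or zero. The activation $\varphi$ is ReLU, GELU or SiLU, so that

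$$\varphi(t)-\varphi(-t)=t.\tag{1}$$

Block $l$ is $(\mathrm{Id}+\mathrm{MLP}_l\circ\mathrm{Ln}'_l)\circ(\mathrm{Id}+\mathrm{MHA}_l\circ\mathrm{Ln}_l)$, and the output is $\mathrm{Ln}_f(X_L)W_{head}$. In an *unnormalized* model every $\mathrm{Ln}$ is the identity. In a *pre-norm* model they are the map

$$N_d(x)=\frac{xC_d}{\sigma(x)},\qquad \sigma(x)=\sqrt{|xC_d|^2/d+\varepsilon},\qquad\varepsilon>0,$$

followed by diagonal gains $\Gamma_l,\Gamma'_l,\Gamma_f$. For LayerNorm $C_d=I-\mathbf 1\mathbf 1^t/d$, and for RMSNorm $C_d=I$. Put $C=C_d$ and $d'=\operatorname{rank}C$, which is $d-1$ or $d$ respectively.

A model of width $D$, with $H$ heads of dimension $p=D/H$ per layer, is *reduced* if $W_Q=I_D$ in every layer. We write $I_D=(P_1|\cdots|P_H)$ for its head slices.

A model *simulates* the original if, for a fixed $J\in\mathrm{Mat}(d,D)$ and fixed positional offsets $Y$, its output on $XJ+Y$ equals the original output on $X$, for all $X$. This amounts to using the embedding tables $EJ$ and $E_PJ+Y$. The output head is untied.

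### 3.2 Two Reparametrization Lemmas

The first lemma is the computation of [KM25] with the contribution of the MLP skip made explicit. "Block-diagonal" refers to the $h$ head blocks.

**Lemma 3.1 (Moving basis).** *In an unnormalized model, let $\Theta_l=W_Q^l\Delta_l$ be invertible, with $\Delta_l$ block-diagonal, and let $\Theta_{L+1}=\Theta_L$. Any MLPs satisfying*

$$\widetilde{\mathrm{MLP}}_l(z\Theta_l)=\mathrm{MLP}_l(z)\Theta_{l+1}+z(\Theta_{l+1}-\Theta_l)\tag{2}$$

*can be completed to a reduced model with the same $d,h,L$ that simulates the original.*

*Proof.* In layer $l$ take $\widetilde W_K=\Theta_l^{-1}W_K(\Delta_l^t)^{-1}$, $\widetilde W_V=\Theta_l^{-1}W_V$ and $\widetilde W_O=W_O\Theta_l$. On input $X\Theta_l$, every head has its original logits and values. So the attention sublayer returns $Z\Theta_l$, where $Z=X+\mathrm{MHA}_l(X)$. By (2), the MLP sublayer then returns $(Z+\mathrm{MLP}_l(Z))\Theta_{l+1}$. Take $J=\Theta_1$ and $\widetilde W_{head}=\Theta_L^{-1}W_{head}$. ∎

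**Lemma 3.2 (Isometric embedding).** *In a pre-norm model, let $J\in\mathrm{Mat}(d,D)$ satisfy $JC_D=J$ and $JJ^t=(D/d)C$, and let $p\ge d_k$. Suppose that for each layer $l$ there are distinct indices $j(1),\dots,j(h)$ and matrices $T_i$ with*

$$JP_{j(i)}T_i=C\Gamma_lW_Q^{l,i}.$$

*Then a reduced pre-norm model of width $D$, with the same $L$ and $m$, simulates the original.*

*Proof.* The hypotheses give $CJ=J$ and $N_D(xJ)=N_d(x)J$. Also $J^+=(d/D)J^t$ satisfies $JJ^+=C$. Set all new gains to $I$. Give head $j(i)$ of layer $l$ the weights

$$\widetilde W_K=\sqrt{p/d_k}\,J^+\Gamma_lW_K^{l,i}T_i^t,\qquad \widetilde W_V=(J^+\Gamma_lW_V^{l,i}\,|\,0),\qquad \widetilde W_O=\binom{W_O^{l,i}J}{0},$$

and give the other heads zero values. On input $XJ$, head $j(i)$ has the logits of the original head $i$, and writes that head's output times $J$. With $\widetilde W_{up}=J^+\Gamma'_lW_{up}$ and $\widetilde W_{down}=W_{down}J$, every state is the original state times $J$. Finally take $\widetilde W_{head}=J^+\Gamma_fW_{head}$. ∎

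## 4 Theoretical analysis of the cost of elimination

### 4.1 Both Skip Connections, without Normalization

By (2), each MLP must supply the linear map $\Theta_{l+1}-\Theta_l$. We choose the $\Delta_l$ to make this cheap. A neuron is *ordinary* if it has activation $\varphi$ and no bias, and *linear* if its activation is the identity.

**Theorem 4.1 (Full-Skip Query Weight Elimination).** *For almost all weights, an unnormalized transformer is simulated by a reduced one with the same $d,h,L$, in which each of the first $L-1$ MLPs receives*

*(a) $d-d/h$ additional ordinary neurons, or alternatively*

*(b) if $d_k$ is even, $r=d-2\Big\lfloor\dfrac{d}{2\max(2,\sqrt h)}\Big\rfloor$ additional linear neurons.*

Call a model with the same $d,h,L$ a *sublayerwise reparametrization* if there are arbitrary $\Theta_1,\dots,\Theta_{L+1}\in GL(d)$ for which (2) and $\widetilde{\mathrm{MHA}}_l(X\Theta_l)=\mathrm{MHA}_l(X)\Theta_l$ hold identically. Its hidden states are then the original ones in other bases, as in all the elimination theorems of [KM25].

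**Theorem 4.2 (Optimality).** *For almost all weights of an unnormalized transformer, each of the first $L-1$ MLPs of a reduced sublayerwise reparametrization has at least $m+d-d/h$ neurons if they are all ordinary. If linear neurons are also allowed, it has at least $m+d-\lfloor d/\sqrt h\rfloor$.*

So in this class (a) is optimal, and for $h\ge4$ (b) is optimal within one neuron. For $d=768$ and $h=12$, part (a) uses $704$ neurons. Part (b) uses $548$, against a lower bound of $547$.

**Remark 1 (Linear neurons).** We have $t=\mathrm{ReLU}(t+c)-c$ for $t\ge-c$. Bounded embeddings give hidden states that are bounded independently of the sequence length. Hence a ReLU MLP with biases realizes (b) exactly on all token sequences.

**Remark 2 (Reallocation).** In the experiments of [KM25], the parameters of $W_Q$ are spent on $d/2$ extra neurons. By (b), $d/2$ linear neurons recover the original model when $h\le4$, $d_k$ is even and $4\mid d$. By Theorem 4.2, this budget is too small for a sublayerwise reparametrization when $h\ge5$ and $L\ge2$.

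### 4.2 Both Skip Connections, with Normalization

We now state the main result.

**Theorem 4.3 (Exact Query Weight Elimination with Normalization).**

*(a) Every pre-norm transformer is simulated by a reduced pre-norm transformer of width $hd'$ with the same $L,h,m$. It is also simulated by one of width $(L+1)d$ with the same $L,d_k,m$.*

*(b) For almost all original weights, the following holds. Consider a reduced pre-norm model of depth $\widetilde L$, width $D$ and head dimension $p$. Its MLPs may have any widths, and its MLPs and attention outputs may have biases. If it simulates the original on some nonempty open set of two-token inputs, then*

$$D\ge Ld\quad\text{if }p<d',\qquad\qquad D\ge d'\,\big\lceil Lh/\widetilde L\big\rceil\quad\text{if }p\ge d'.$$

*In particular, at equal depth the least possible width is generically exactly $hd'$ when $L\ge h$. When $L<h$, it lies between $Ld$ and $(L+1)d$.*

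Part (b) assumes nothing about the hidden states of the reduced model. For the LayerNorm architecture trained in [KM25], with $d=768$ and $L=h=12$, the least width is $9204$.

### 4.3 Approximate Elimination with Normalization

At head dimension $d_k$, Theorem 4.3(b) requires width $Ld$ at every depth. This is a cost of exactness alone.

**Theorem 4.4 (One Spare Head).** *Consider a pre-norm transformer with $d_k\ge6$ and all $W_Q^l,\Gamma_l$ invertible. For all $R,\eta>0$ there is a reduced pre-norm model with output biases, of width $D=d+d_k$, head dimension $d_k$ and depth $5L$, that simulates it within $\eta$ in every output entry, on all inputs of any length whose rows have norm at most $R$. Only $L$ of its attention sublayers are nonzero, and it has $L(m+4D+4)$ neurons in total.*

For the architecture above, the width is $832$. The proofs of all four theorems are in Appendix 7.3.

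## 5 Discussion

**Why normalization is expensive.** A pre-norm sublayer writes a bounded vector, so it cannot change the basis of a large state. On large inputs, all $Lh$ heads therefore read the same normalized vector. The fixed slices of that vector must contain all $Lh$ query subspaces at once.

**Limitations.** Theorem 4.2 covers only sublayerwise reparametrizations. Theorem 4.3 leaves an additive gap of $d$ when $L<h$. Its lower bound concerns an open set of embedding vectors, re-embedded affinely, and does not address a fixed finite vocabulary. The weights in Theorem 4.4 grow as $\eta\to0$, so that theorem makes no claim about finite precision.

**Extensions and future directions.** We have not treated rotary positions, tied embeddings, or odd $d_k$ in Theorem 4.1(b). It would also be useful to know the least width for approximation when the weights are bounded.

## 6 Conclusion

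Query weights can be removed from all layers of a transformer that keeps its skip connections and its normalization. The MLP skip costs fewer than $d$ neurons per layer. Normalization costs a factor of about $\min(L,h)$ in width for exact equality at equal depth, but only one spare head and a constant factor in depth for arbitrary accuracy.

## 7 Appendix

### 7.1 Lowering the Rank by a Block-Diagonal Change

**Proposition 7.1.** *Let $d_k=2a$ and $b=\lfloor a\min(h/2,\sqrt h)\rfloor$. For almost all real $W,W'\in\mathrm{Mat}(d,d)$, there is an invertible real block-diagonal $\Delta$ with $\operatorname{rank}(W'-W\Delta)\le d-2b$.*

We solve the complex problem of half the size and transfer the solution to $\mathbb R$. Besides standard facts on Euler classes and transversality, we use the following classical result ([Bor53]; see also [Mat19]).

**Fact.** *There is a ring isomorphism $H^*(\mathrm{Gr}(k,\mathbb C^\nu);\mathbb Q)\to H^*(\mathrm{Gr}(2k,\mathbb R^{2\nu});\mathbb Q)$ that sends the Chern classes of the tautological subbundle and quotient bundle to the Pontryagin classes of the corresponding real bundles.*

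*Proof of Proposition 7.1.* Note that $a\le b$, $2b\le ha$ and $b^2\le ha^2$.

**Step 1: A dimension count.** We claim that there are complex $b\times a$ matrices $U_i,V_i$, for $1\le i\le h$, such that no nonzero $b\times b$ matrix $\Phi$ satisfies $U_i^t\Phi V_i=0$ for all $i$.

Regard $U_i,V_i$ as points of $\mathrm{Gr}(a,\mathbb C^b)$, and fix $\Phi$ of rank $x\ge1$. For $y\le\min(a,x)$, the condition $\operatorname{rank}(U_i^t\Phi)=y$ is empty or has codimension $(a-y)(x-y)$. Given such a $U_i$, the condition on $V_i$ is empty or has codimension $ay$. The sum of the two is $ax-y(x-y)$. This is at least

$$c(x)=\begin{cases}ax-x^2/4,&x\le2a,\\ a^2,&x\ge2a.\end{cases}$$

Matrices of rank $x$, up to scale, have dimension $x(2b-x)-1$. So it suffices to show $hc(x)\ge x(2b-x)$.

For $x\ge2a$ this follows from $ha^2\ge b^2$. For $x\le2a$ it reads $h(a-x/4)\ge2b-x$, which is affine in $x$. It holds at $x=0$ because $ha\ge2b$. It holds at $x=2a$ because $(h/2+2)a\ge2a\sqrt h\ge2b$. This proves the claim.

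**Step 2: Complex solutions on an open set.** Put $U=(U_1|\cdots|U_h)$ and $V=(V_1|\cdots|V_h)$. By Step 1 and duality, the map $\Delta\mapsto U\Delta V^t$ from complex block-diagonal matrices with $a\times a$ blocks onto $b\times b$ matrices is surjective. In particular $U$ and $V$ have rank $b$.

Choose a square matrix $R_0$ of size $ha$ and rank $ha-b$ with $UR_0=0$ and $R_0V^t=0$. The tangent space at $R_0$ to the matrices of this rank is $\{Z:UZV^t=0\}$. Hence $(\Delta,R)\mapsto\Delta+R$ is a submersion at $(0,R_0)$, and its image contains an open set. Applying this to $W^{-1}W'$, we obtain a nonempty open set of complex pairs $(W,W')$ of size $ha$ for which some $W'-W\Delta$ has rank at most $ha-b$.

**Step 3: A vector bundle.** Put $(q,k)=(a,b)$ for $\mathbb F=\mathbb C$, and $(q,k)=(2a,2b)$ for $\mathbb F=\mathbb R$. On the manifold

$$\mathcal Y_{\mathbb F}=\mathrm{Gr}(k,\mathbb F^{hq})\times\mathrm{Gr}(q,\mathbb F^{2q})^h,$$

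with points $(K,\Lambda_1,\dots,\Lambda_h)$, consider the bundle

$$\mathcal E_{\mathbb F}=\bigoplus_{i=1}^h\operatorname{Hom}(K,Q_i),\qquad Q_i=\mathbb F^{2q}/\Lambda_i.$$

A pair $(W,W')$ defines the section whose $i$-th component is $z\mapsto(zW^i,zW'^i)\bmod\Lambda_i$. These sections span every fibre, so almost every one of them is transverse to zero. When each $\Lambda_i$ is the graph of a matrix $\Delta_i$, the section vanishes exactly when $K(W'-W\Delta)=0$.

By Step 2, some transverse holomorphic section of $\mathcal E_{\mathbb C}$ has a zero. Its zero set is a nonempty closed complex submanifold of a projective manifold, so it has a nonzero rational homology class. Therefore $c_{top}(\mathcal E_{\mathbb C})\ne0$.

**Step 4: Transfer to $\mathbb R$.** The Fact and the Künneth formula give an isomorphism $\kappa:H^*(\mathcal Y_{\mathbb C};\mathbb Q)\to H^*(\mathcal Y_{\mathbb R};\mathbb Q)$.

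Over $\mathbb C$, let $K$ and $Q_i$ have Chern roots $\xi_j$ and $\eta_s$. The top Chern class of $\operatorname{Hom}(K,Q_i)$ is $\prod_{j,s}(\eta_s-\xi_j)$.

Over $\mathbb R$, this bundle is orientable because both ranks are even. The tensor product of two oriented plane bundles with Euler classes $x,y$ splits into plane bundles with Euler classes $y+x$ and $y-x$. By the splitting principle, the rational Euler class of $\operatorname{Hom}(K,Q_i)$ is $\pm\prod_{j,s}(y_s^2-x_j^2)$, where $x_j^2$ and $y_s^2$ are the Pontryagin roots. Thus

$$e(\mathcal E_{\mathbb R})=\pm\kappa\big(c_{top}(\mathcal E_{\mathbb C})\big)\ne0,$$

and every section of $\mathcal E_{\mathbb R}$ has a zero.

**Step 5: Invertibility.** Call a point of $\mathcal Y_{\mathbb R}$ bad if some $\Lambda_i$ is not the graph of an invertible matrix. The bad points form a proper algebraic subset, hence a finite union of submanifolds of positive codimension. For almost all real $(W,W')$, the section and its restrictions to these submanifolds are transverse to zero. Its zero set is then a nonempty manifold, in which the bad zeros have smaller dimension. Any other zero gives the required $\Delta$. ∎

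### 7.2 Matching Attention Heads

Let $\operatorname{sig}(t)=1/(1+e^{-t})$. On the two-token input $(y,x)$, a head with logit matrix $A$ and value-output matrix $B$ returns, at the second position,

$$xB+\operatorname{sig}\big(xA(y-x)^t\big)\,(y-x)B.\tag{3}$$

This holds for both masks.

**Lemma 7.2 (Head matching).** *Let $S$ be a sphere centred at $0$ in a Euclidean space $\mathcal V$. Let $A_1,\dots,A_s$ be bilinear forms on $\mathcal V$, and let $v_j(x)$ be linear forms depending on $x\in S$. Suppose that*

$$\sum_{j=1}^s\operatorname{sig}\big(xA_j(y-x)^t\big)\,(y-x)v_j(x)=0\qquad\text{for all }x,y\in S.$$

*If the quadratic form $xA_1x^t$ has rank at least $3$, and $v_1\neq0$ throughout a nonempty open subset of $S$, then some $A_j$ with $j\ge2$ is a nonzero multiple of $A_1$.*

*Proof.* Suppose not, and put $q_j(x)=xA_jx^t$. For $j\ge2$ with $A_j\ne0$, define

$$R_j(x)=q_1(x)\,xA_j-q_j(x)\,xA_1.$$

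This homogeneous polynomial map is not zero. Otherwise the irreducible polynomial $q_1$ would divide $q_j$, giving $q_j=\lambda q_1$ and $A_j=\lambda A_1$.

Choose $x\in S$ at which $q_1$, $v_1$ and all these $R_j$ are nonzero. Since $R_j(x)\perp x$, a generic $x'\in S$ with $x'\perp x$ has $R_j(x)x'^t\ne0$ for all these $j$. Define vectors in $\mathbb R^2$ by

$$a_j=(xA_jx^t,\ xA_jx'^t),\qquad b_j=(xv_j(x),\ x'v_j(x)).$$

For generic $x'$ we have $a_1\ne0$ and $b_1\ne0$. Since $\det(a_1,a_j)=R_j(x)x'^t$, each $a_j$ with $j\ge2$ is zero or independent of $a_1$.

Take $y=x\cos\theta+x'\sin\theta$ and $\zeta(\theta)=(\cos\theta-1,\sin\theta)$. The hypothesis becomes

$$\sum_j\operatorname{sig}\big(a_j\cdot\zeta(\theta)\big)\;b_j\cdot\zeta(\theta)=0,$$

and this extends to an identity of meromorphic functions on $\mathbb C$.

There is $\theta_0\in\mathbb C$ with $a_1\cdot\zeta(\theta_0)=\mathrm i\pi$, because this is a quadratic equation in $e^{\mathrm i\theta_0}$ with nonzero leading and constant coefficients. The only purely imaginary solution of $(1+\zeta_1)^2+\zeta_2^2=1$ is $0$. So $\operatorname{Re}\zeta(\theta_0)$ is nonzero, and it is orthogonal to $a_1$. Hence, for real $a$, the number $a\cdot\zeta(\theta_0)$ has zero real part only when $a$ is a multiple of $a_1$.

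The poles of $\operatorname{sig}$ are the odd multiples of $\mathrm i\pi$, so every term with $j\ge2$ is holomorphic at $\theta_0$. The number $b_1\cdot\zeta(\theta_0)$ either has nonzero real part or is a nonzero multiple of $\mathrm i\pi$. The first term therefore has a pole at $\theta_0$, a contradiction. ∎

**Generic weights.** For a head $\alpha=(l,i)$ of the original model, put

$$A_\alpha=C\Gamma_lW_Q^\alpha(W_K^\alpha)^t\Gamma_lC/\sqrt{d_k},\qquad B_\alpha=C\Gamma_lW_V^\alpha W_O^\alpha C.$$

Let $\mathcal U_\alpha$ be the column space of $A_\alpha$, and let $w$ be the first column of $C\Gamma_fW_{head}$. In the unnormalized case, take $C$ and all gains to be $I$. Almost all weights satisfy:

- **(G1)** each quadratic form $xA_\alpha x^t$ has rank at least $3$;
- **(G2)** any $s$ of the spaces $\mathcal U_\alpha$ span a space of dimension $\min(sd_k,d')$;
- **(G3)** $B_\alpha w\ne0$ for each $\alpha$.

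Indeed, each condition fails only on an algebraic set, and each can be met. For (G1), note that $d'\ge3$ and that $x_1^2+x_2x_3$ comes from a bilinear form of rank $2\le d_k$. Since $d'>d_k$, condition (G2) implies that no two $A_\alpha$ are proportional.

### 7.3 Proofs from Section 4

#### Proof of Theorem 4.1

Almost surely all $W_Q^l$ are invertible. Put $\Delta_1=I$. We choose $\Delta_{l+1}$ inductively and apply Lemma 3.1. The first term of (2) uses the original $m$ neurons.

**(a)** Let $W_0$ consist of the first $d-d_k$ columns of $W_{up}^l$. Almost surely it has full rank. Let the rows of $K\in\mathrm{Mat}(d_k,d)$ span its left kernel. Almost surely the square matrices $KW_Q^{l,i}$ and $KW_Q^{l+1,i}$ are invertible. Define the blocks of $\Delta_{l+1}$ by

$$\Delta_{l+1,i}=(KW_Q^{l+1,i})^{-1}KW_Q^{l,i}\Delta_{l,i}.$$

Then $K(\Theta_{l+1}-\Theta_l)=0$, so $\Theta_{l+1}-\Theta_l=W_0V$ for some $V$. By (1),

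$$z(\Theta_{l+1}-\Theta_l)=\varphi(zW_0)V-\varphi(-zW_0)V.$$

The first summand only changes the output weights of existing neurons. The second uses $d-d_k$ new ones.

**(b)** Proposition 7.1 gives $\Delta$ with $\operatorname{rank}(W_Q^{l+1}-W_Q^l\Delta)\le d-2b=r$. Set $\Delta_{l+1}=\Delta^{-1}\Delta_l$. Then

$$\Theta_{l+1}-\Theta_l=(W_Q^{l+1}-W_Q^l\Delta)\Delta_{l+1}$$

has rank at most $r$, so $r$ linear neurons compute it. ∎

#### Proof of Theorem 4.2

**Step 1: Attention determines the bases.** Evaluate $\widetilde{\mathrm{MHA}}_l(X\Theta_l)\Theta_l^{-1}w=\mathrm{MHA}_l(X)w$ at the second position, on the inputs $(y,x)$ and $(x,x)$, and subtract. By (3), (G1) and (G3), Lemma 7.2 applies to each original head.

No two original heads have proportional logit matrices, so each $A_{(l,i)}$ is proportional to the logit matrix of a reduced head. Hence $\mathcal U_{(l,i)}$ lies in the column space of some $\Theta_lP_j$, and equals it by dimension. Distinct $i$ give distinct $j$. Thus $\Theta_l=W_Q^l\Pi_l$, where $\Pi_l$ is an invertible block-diagonal matrix times a block permutation. Such matrices form a group of dimension $d^2/h$.

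**Step 2: Counting neurons.** Fix $l<L$, and let $\widetilde{\mathrm{MLP}}_l$ have $m+c$ neurons. We may assume $c<d$. By (2), the network $g(z)=\widetilde{\mathrm{MLP}}_l(z\Theta_l)\Theta_{l+1}^{-1}$ satisfies

$$g(z)=\sum_{j=1}^m\varphi(zu_j)v_j+z(I-\Theta_l\Theta_{l+1}^{-1}).$$

Here $u_j$ are the columns of $W_{up}^l$ and $v_j$ are the rows of $W_{down}^l$. Almost surely the $u_j$ are pairwise independent and the $v_j$ are nonzero.

Discard neurons with zero input vector. For ReLU, rescale the input vectors on both sides to unit length. Group the ordinary neurons of $g$ by their input vector up to sign.

By (1), $\varphi(t)=t/2+\psi(t)$ with $\psi$ even. The functions $\psi(zu)$ belonging to distinct groups are linearly independent. For ReLU, they have kinks on distinct hyperplanes. For GELU and SiLU, choose $z$ so that the numbers $|zu|$ are distinct and nonzero. Since $\psi$ is analytic and not a polynomial, a relation with coefficients $c_u$ gives $\sum_u c_u(zu)^{2k}=0$ for infinitely many $k$. The largest nonzero term would dominate, so all $c_u$ vanish.

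Now compare even parts. Each $u_j$ has a nonempty group, whose output vectors sum to $v_j$. In every other group they sum to $0$. Let $r_1$ and $r_2$ count the groups of these two kinds that contain at least two neurons, and let $r_3$ count the linear neurons. Then

$$r_1+2r_2+r_3\le c.$$

Comparing odd parts gives

$$I-\Theta_l\Theta_{l+1}^{-1}=-F+R_1+R_2.$$

Here $F=\sum u_jv_j$, summed over those $j$ whose group is a single neuron with input $-u_j$. The columns of $R_1$ lie in the span of $r_1$ of the $u_j$, and $\operatorname{rank}R_2\le\rho:=r_2+r_3$.

**Step 3: Counting dimensions.** Multiplying on the right by $W_Q^{l+1}$ and using Step 1,

$$(I+F)W_Q^{l+1}=W_Q^l\Pi_l\Pi_{l+1}^{-1}+Z.$$

The matrix $Z$ has rank at most $\rho$ modulo the span of the $r_1$ chosen columns, which are almost surely independent. Such matrices form a variety of codimension $(d-r_1-\rho)(d-\rho)$.

There are finitely many choices of $F$, of $\rho$ and of the chosen columns. Almost surely every $I+F$ is invertible, since its determinant is a polynomial that equals $1$ at $W_{down}^l=0$. Fix the weights of layer $l$. The last equation confines $W_Q^{l+1}$ to a null set unless

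$$(d-r_1-\rho)(d-\rho)\le d^2/h.$$

Both factors are at least $d-c$, so $c\ge d-\lfloor d/\sqrt h\rfloor$. If $r_3=0$, the product is at least

$$(d-c+r_2)(d-r_2)=d(d-c)+r_2(c-r_2)\ge d(d-c),$$

so $c\ge d-d/h$. ∎

#### Proof of Theorem 4.3(a)

We construct $J$ as required by Lemma 3.2.

**Width $D=hd'$.** Choose $R\in\mathrm{Mat}(d,d')$ with $RR^t=C$. Choose nonzero numbers $c_1,\dots,c_h$ with $\sum c_i=0$ and $\sum c_i^2=D/d$. Then $J=(c_1R|\cdots|c_hR)$ satisfies $J\mathbf 1=0$ and $JJ^t=(D/d)C$. Take $p=d'$, $j(i)=i$ and $T_i=c_i^{-1}R^t\Gamma_lW_Q^{l,i}$.

**Width $D=(L+1)d$.** Put $G=\delta\,(C\Gamma_1W_Q^1|\cdots|C\Gamma_LW_Q^L)$. For small $\delta>0$, the matrix $(L+1)C-GG^t$ is positive definite on the range of $C$ and zero on its kernel. Let $\Sigma$ be its positive semidefinite square root. For any orthogonal $O$, the matrix $J=(G\,|\,\Sigma O)$ satisfies $JJ^t=(L+1)C$. It has each $\delta C\Gamma_lW_Q^{l,i}$ as a slice, so we take $p=d_k$ and $T_i=\delta^{-1}I$.

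For LayerNorm we also need $J\mathbf 1=0$. Let $g\perp\mathbf 1$ solve $\Sigma g=-G\mathbf 1$. Since $g\to0$ as $\delta\to0$, for small $\delta$ there is $\tau$ with $|g+\tau\mathbf 1|^2=d$. Choose $O$ with $O\mathbf 1=g+\tau\mathbf 1$. ∎

#### Proof of Theorem 4.3(b)

Assume (G1)–(G3). Let $f(y,x)$ and $\tilde f(y,x)$ be the first output coordinates of the two models at the second position, as functions of the original input $(y,x)$.

**Step 1: Agreement everywhere.** With GELU or SiLU, both functions are real analytic, so they agree everywhere. If ReLUs occur, shrink the open set until each of their preactivations, at each position, is nonnegative throughout or nonpositive throughout. Replace each ReLU by $t$ or $0$ accordingly. The resulting functions are analytic and agree on an open set, hence everywhere. The attention weights are unchanged. Below we use only that the MLP at each position is continuous.

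**Step 2: The normalizations agree at infinity.** Let $\mathcal V$ be the row space of $C$, and put $G=CJC_D$. For $x\in\mathcal V$, let $\rho(x)=|x|/\sqrt d$ and $\tilde\rho(x)=|xG|/\sqrt D$.

Every sublayer writes a bounded vector, so $f(tx,tx)\to xw/\rho(x)$ as $t\to\infty$. This limit is not constant, because $w\ne0$. The reduced model reads its state only through $C_D$, so it follows that $G\ne0$.

Similarly, $\tilde f(tx,tx)\to xG\tilde w/\tilde\rho(x)$ wherever $xG\ne0$, for a fixed column $\tilde w$. We obtain the polynomial identity

$$(xw)^2\,\tilde\rho(x)^2=(xG\tilde w)^2\,\rho(x)^2\qquad\text{on }\mathcal V.$$

Since $\rho^2$ is irreducible, it divides $\tilde\rho^2$. Hence $\tilde\rho=c\rho$ for some $c>0$. Put $G'=G/c$.

**Step 3: The first-order term.** Let $S=\{x\in\mathcal V:|x|^2=d\}$, and use the input $(ty,tx)$ with $x,y\in S$. As $t\to\infty$, the normalized input of every original sublayer tends to $(y,x)$. By Step 2, that of every reduced sublayer tends to $(yG',xG')$.

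The final original state at the second position is therefore $tx+b(y,x)+o(1)$. By (3),

$$\big(b(y,x)-b(x,x)\big)C=\sum_\alpha\operatorname{sig}\big(xA_\alpha(y-x)^t\big)(y-x)B_\alpha.$$

The MLP terms cancel in this difference, since their limits depend only on $x$. Expanding the final normalization to first order in $1/t$, with $\varepsilon$ contributing only $O(t^{-2})$, gives

$$\lim_{t\to\infty}t\big(f(ty,tx)-f(tx,tx)\big)=\sum_\alpha\operatorname{sig}\big(xA_\alpha(y-x)^t\big)(y-x)v_\alpha(x),$$

where $v_\alpha(x)=B_\alpha(I-x^tx/d)w$. By (G3), $v_\alpha$ is nonzero near any $x\in S$ with $xw=0$.

The same computation applies to $\tilde f$, where biases and positional offsets also cancel. It gives a sum of the same form over the $\widetilde LH$ reduced heads. A reduced head $\beta$ using slice $j$ has logit matrix

$$\widetilde A_\beta=G'\widetilde\Gamma P_j\,(G'\widetilde\Gamma\widetilde W_K^\beta)^t/\sqrt p.$$

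The gain $\widetilde\Gamma$ is diagonal. So the column space of $\widetilde A_\beta$ lies in the column space $\mathcal C_j$ of $G'P_j$. This space has dimension at most $p$ and does not depend on the layer.

**Step 4: Counting.** The two sums are equal, and no two $A_\alpha$ are proportional. By Lemma 7.2, each $A_\alpha$ is a nonzero multiple of some $\widetilde A_\beta$. Distinct $\alpha$ give distinct $\beta$, so $H\ge\lceil Lh/\widetilde L\rceil$. Since $D=Hp$, this proves the bound for $p\ge d'$.

Moreover, each $\mathcal U_\alpha$ lies in some $\mathcal C_j$. If $p<d'$, then by (G2) each $\mathcal C_j$ contains at most $p/d_k$ of them. Hence $Lh\le Hp/d_k$, that is, $D\ge Ld$.

At equal depth we conclude that $D\ge\min(Ld,hd')$. This minimum is $hd'$ if $L\ge h$. It is $Ld$ if $L<h$, since $(h-1)d\le h(d-1)$. Part (a) supplies the upper bounds. ∎

#### Proof of Theorem 4.4

Measure errors by the largest norm of a row. On inputs with bounded rows, each sublayer is bounded and Lipschitz, uniformly in the sequence length. For attention, this holds because softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$.

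Since $d_k\ge6$, there are pairwise orthogonal vectors $e_0,\dots,e_3$ of squared norm $D$ and coordinate sum zero, supported on the last $d_k-1$ coordinates. Let $y=yC_D$ be bounded and orthogonal to $e_j$, and let $s$ lie in a compact subset of $(0,\infty)$. Then, as $K\to\infty$,

$$N_D(y+Kse_j)=e_j+\frac{y}{Ks}+O(K^{-2}).\tag{4}$$

By (1), an MLP with $2k$ neurons can apply any linear map of rank at most $k$ to the normalized state.

**Step 1: Affine steps.** Let $\mathcal H=\{y:y=yC_D,\ y\perp e_3\}$. Write an affine map of $\mathcal H$ as $T(y)=y+yA+b$, where $e_3A=0$ and the rows of $A$ lie in $\mathcal H$.

Add $K'e_3$ to the output bias of the preceding attention or MLP sublayer. Then apply the MLP sublayer

$$y'\mapsto y'+K'N_D(y')A+b-K'e_3,$$

which uses at most $2D$ neurons. By (4), the net effect is $y\mapsto T(y)+O(1/K')$, and the result lies in $\mathcal H$. For now, treat such steps as exact.

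**Step 2: Encoding.** Represent $x$ by

$$\iota(x)=\sqrt{2D/d}\,(xC\,|\,0)+\sqrt\varepsilon\,e_0.$$

Then $N_D(\iota(x))=\iota(x)/(\sqrt2\,\sigma(x))$. So both $N_d(x)$ and $1/\sigma(x)$ are linear functions of $N_D(\iota(x))$. We use $\iota$ as the embedding and read the final output in this way.

**Step 3: One layer in five blocks.** Let

$$\Theta=(C\Gamma_lW_Q^l\,|\,-C\Gamma_lW_Q^l\mathbf 1\,|\,0)\in\mathrm{Mat}(d,D).$$

Its rows have sum zero and are orthogonal to all $e_j$. Each of $x\Theta$ and $xC$ is a linear function of the other. Start from the state $\iota(x)$. Attention writes zero except in block 4.

1. Two neurons add $(K/\sigma(x))e_1$.
2. By (4), the $e_0$-coefficient of the normalized state is now $\sqrt\varepsilon\,\sigma(x)/K+O(K^{-2})$. Two neurons use it to add $Kse_2$, where $s=\sigma(x)+O(1/K)$.
3. An affine step replaces the state by $x\Theta+Kse_2$.
4. Give the attention sublayer gain $K$ on the first $d$ coordinates and $0$ elsewhere. By (4), it reads $N_d(x)\Gamma_lW_Q^l+O(1/K)$ there, which is the original query vector up to $O(1/K)$. Use key, value and output weights $(W_Q^l)^{-1}W_K^l$, $(W_Q^l)^{-1}W_V^l$ and $W_O^l\Theta$, padded with zeros. The state becomes $z\Theta+Kse_2$, where $z$ is within $O(1/K)$ of the original state after attention. An affine step replaces it by $\iota(z)$.
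5. The original $m$ neurons read $N_d(z)$ and produce $\iota\big(z+\mathrm{MLP}_l(\mathrm{Ln}'_l(z))\big)$.

**Step 4: Choice of constants.** With exact affine steps, the output error after all $L$ layers is $O(1/K)$. Fix $K$ so that it is below $\eta/2$. The states of this idealized model are then bounded, and all its sublayers preserve $\mathcal H$. By Step 1 and the uniform Lipschitz bounds, a large enough $K'$ adds an error below $\eta/2$. Each layer uses at most $2+2+2D+2D+m$ neurons. ∎
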